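\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\tv}{\tilde{\mathbf{v}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

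\title{A Short Proof that Gradient Descent Learns a Single Neuron with Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vardi, Yehudai and Shamir proved that, for bounded and anti-concentrated inputs, gradient descent learns a ReLU neuron with bias at a linear rate from any initialization that beats the zero predictor. We give a self-contained proof of this theorem in about one page. Since the labels are non-negative, the loss satisfies a global quadratic upper bound, even though it is not smooth. As a result, the proof needs no Lipschitz estimate for the gradient and no control on the norms of the iterates. It also allows larger step sizes, and yields a faster rate that does not depend on the norm of the initialization. We give short proofs of the companion results on random initialization and on spherically symmetric inputs as well.
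\end{abstract}

\section{Introduction}

A single ReLU neuron is the smallest neural network whose training is a non-convex problem, and arguments developed for it often serve as templates for harder settings. It is therefore worth knowing which parts of these arguments are really needed.

We consider inputs $\bx=(\tx,1)\in\reals^{d+1}$, where $\tx\in\reals^d$ is random and the constant coordinate accounts for the bias. The labels come from a target neuron $\bv\in\reals^{d+1}$, and gradient descent is run on
\begin{equation}\label{eq:loss}
F(\bw)=\frac12\,\E\left[\left(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\right)^2\right],\qquad \sigma(z)=\max\{0,z\}~.
\end{equation}
Vardi, Yehudai and Shamir \cite{VYS} showed that, because of the bias, $F$ can have a whole cone of suboptimal critical points, all with value $F(\zero)$. Their main convergence theorem \cite[Theorem~5.2]{VYS} says that starting below this value suffices: for bounded and anti-concentrated inputs, if $F(\bw_0)\le F(\zero)-\delta$, then gradient descent converges to $\bv$ at a linear rate.

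Most of their proof is spent on showing that the loss \emph{stays} below $F(\zero)-\delta$. The obstacle is that $\nabla F$ is not Lipschitz near the origin. Four of their six lemmas address it, by keeping each step away from the origin, bounding the probability that the activation changes, and deriving a local smoothness constant. This constant and the progress per step both depend on an upper bound for $\norm{\bw_t}$, so the loss and the distance to $\bv$ have to be controlled in a joint induction. We show that all of this can be avoided. Our contributions are the following:

\begin{itemize}[leftmargin=*]
\item In Subsection~\ref{subsec:main} we obtain the theorem at full strength from two short lemmas. A scalar inequality shows that the loss never increases, wherever the iterate lies. The progress per step is then bounded in terms of the loss alone, with no reference to $\norm{\bw_t}$.

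\item The resulting statement is stronger. The step size need not depend on $\delta$ or $\bw_0$, and the rate does not depend on $\norm{\bw_0}$. The bound on the number of iterations scales as $\delta^{-3}$ rather than $\delta^{-6}$.

\item In Subsection~\ref{subsec:random} and Section~\ref{sec:symmetric} we treat the other positive results of \cite{VYS}, on random initialization and on spherically symmetric inputs. The proof of the main theorem does not use these parts.
\end{itemize}

\section*{Related work}

The closest work is \cite{VYS}, and we keep its plan: a loss below $F(\zero)$ forces the two neurons to be active together with noticeable probability, and anti-concentration turns this overlap into progress. What changes is how the steps are proved. Awasthi, Tang and Vijayaraghavan \cite{ATV} extended that plan to agnostic learning. Their analysis also maintains two invariants, one for the loss and one for the distance, and their overlap bound also depends on $\norm{\bw}$. We are not aware of an earlier simplification of the proof in \cite{VYS}.

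Measuring progress on the region where both neurons are active is an idea used by Yehudai and Shamir \cite{YS} in the bias-free case. Our one-step estimate for the distance, Lemma~\ref{lem:step}(b), is a variant of a computation of Frei, Cao and Gu \cite{FCG}, which in turn follows the analysis of the GLMtron \cite{KKKS}.

It is well known in non-smooth optimization that descent only requires a quadratic upper bound, and that a smooth function minus a convex function has one; see \cite{ACPT} and the references there. Tholeti and Kalyani \cite{TK} proposed using such a bound to choose step sizes for ReLU networks, and for one neuron their constant agrees with ours. They compute it from the Hessian while disregarding the kink of the ReLU. At the kink the sign of the label matters, and the bound fails for negative labels. We prove the inequality that we need directly.

\section{Preliminaries}

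\paragraph{Notations.}
We follow the notation of \cite{VYS}. A vector $\bu\in\reals^{d+1}$ is split as $(\tu,b_\bu)$ with $\tu\in\reals^d$ and $b_\bu\in\reals$. Norms are Euclidean, $\theta(\cdot,\cdot)\in[0,\pi]$ is the angle between two non-zero vectors, and $\one(\cdot)$ is the indicator of an event. Unless stated otherwise, expectations and probabilities are over $\bx$. The region where both neurons are active, and the squared error on it, are
\[
A_\bw=\{\bx:\bw^\top\bx>0,\ \bv^\top\bx>0\}~,\qquad
Q(\bw)=\E\left[\one(\bx\in A_\bw)\left((\bw-\bv)^\top\bx\right)^2\right]~.
\]

\paragraph{Gradient descent.}
Given a step size $\eta>0$, the iterates are $\bw_{t+1}=\bw_t-\eta\nabla F(\bw_t)$, where
\begin{equation}\label{eq:grad}
\nabla F(\bw)=\E\left[g_\bw(\bx)\,\bx\right]~,\qquad
g_\bw(\bx)=\left(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\right)\sigma'(\bw^\top\bx)~.
\end{equation}
Here $\sigma'(0)$ is any fixed number in $[0,1]$. We take \eqref{eq:grad} as the definition of $\nabla F$, and never use differentiability of $F$.

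\section{Convergence when the initial loss is below the trivial loss}\label{sec:main}

We first state the main theorem, and then show that a small random initialization satisfies its hypothesis.

\subsection{Convergence from any point with $F(\bw_0)<F(\zero)$}\label{subsec:main}

The following is Assumption~5.1 of \cite{VYS}.

\begin{assumption}\label{ass:main}
There are $c,c'\ge1$ such that:
\begin{enumerate}[leftmargin=*]
\item $\norm{\bx}\le c$ almost surely.
\item $\Pr[\tu^\top\tx\in I]\le c'|I|$ for every unit vector $\tu\in\reals^d$ and every closed interval $I$, where $|I|$ is its length.
\item $\norm{\bv}=1$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds and that $F(\bw_0)\le F(\zero)-\delta$ for some $\delta>0$. Let $\gamma_*=\frac{\delta^3}{9c^8c'^2}$. Then $\gamma_*<1$, and gradient descent with any step size $\eta\le 1/c^2$ satisfies, for all $t\ge0$,
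\[
\norm{\bw_t-\bv}^2\le(1-\gamma_*\eta)^t\,\norm{\bw_0-\bv}^2~.
\]
\end{theorem}

Theorem~5.2 of \cite{VYS} is the same bound with $\gamma_*$ replaced by
\[
\gamma=\frac{\delta^3}{3\cdot12^2(\norm{\bw_0}+2)^3c^8c'^2}=\frac{\gamma_*}{48(\norm{\bw_0}+2)^3}~,
\]
for step sizes $\eta\le\gamma/c^4$. Since $\gamma\le\gamma_*<1$ and hence $\gamma/c^4\le1/c^2$, it is contained in Theorem~\ref{thm:main}.

The complete proof is in Appendix~\ref{app:main}. It rests on two observations. The first is that in the expansion
\begin{equation}\label{eq:expand}
F(\bw)=F(\zero)+\frac12\E\left[\sigma(\bw^\top\bx)^2\right]-\E\left[\sigma(\bw^\top\bx)\sigma(\bv^\top\bx)\right]
\end{equation}
the first expectation is a smooth function of $\bw$, while the second is convex and is \emph{subtracted}. All the non-smoothness of $F$ thus sits in a concave term, which lies below its tangent planes and cannot spoil a gradient step. The second observation is that $\bw$ can beat the zero predictor only on inputs in $A_\bw$, and on each such input it gains at most the loss of the zero predictor, which is at most $c^2/2$. Hence $\Pr[A_{\bw_t}]\ge2\delta/c^2$ for all $t$, however large or small $\bw_t$ is. By anti-concentration, a set of this probability cannot lie mostly in a thin slab around the hyperplane $(\bw_t-\bv)^\top\bx=0$. This bounds $Q(\bw_t)$ from below, and each step reduces the squared distance to $\bv$ by at least $\eta Q(\bw_t)$.

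\begin{remark}[The exponent of $\delta$]
The power $\delta^3$ in Theorem~\ref{thm:main} cannot be lowered. Let $d=1$ and let $\tx$ be uniform on $[-1,1]$, so that $c=\sqrt2$ and $c'=1$ are admissible. Take $\bv=(0,1)$ and $\bw_0=(1/\epsilon,1-1/\epsilon)$ with $0<\epsilon<1$. Integrating over $[1-\epsilon,1]$ gives $\delta:=F(\zero)-F(\bw_0)=\epsilon/6$ and $\inner{\nabla F(\bw_0),\bw_0-\bv}=\epsilon/6$. As $\norm{\bw_0-\bv}^2=2/\epsilon^2$, we get $\norm{\bw_1-\bv}^2\ge(1-36\delta^3\eta)\norm{\bw_0-\bv}^2$.
\end{remark}

\subsection{Convergence from a random point}\label{subsec:random}

Here and in Section~\ref{sec:symmetric} we have $d\ge2$ and $\tv\ne\zero$. We use the spread condition of \cite{YS}, which is Assumption~5.3 of \cite{VYS}.

\begin{assumption}\label{ass:spread}
There are $\alpha,\beta>0$ such that, for every two-dimensional subspace of $\reals^d$ containing $\tv$, the orthogonal projection of $\tx$ on it has a density that is at least $\beta$ on the disc of radius $\alpha$ around the origin.
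\end{assumption}

\begin{theorem}[{\cite[Theorem~5.4]{VYS}}]\label{thm:random}
Suppose that items (1) and (3) of Assumption~\ref{ass:main} hold, as well as Assumption~\ref{ass:spread}, and that $-b_\bv/\norm{\tv}\le\frac{\alpha}{4}\sin\frac\pi8$. Let $M=\frac{\alpha^4\beta\sin^3(\pi/8)}{256c}$. Then every $\bw\neq\zero$ with $b_\bw=0$ and $\theta(\tw,\tv)\le\frac{3\pi}4$ satisfies
\[
F(\bw)\le F(\zero)+\frac{c^2}2\norm{\bw}^2-M\norm{\bw}~.
\]
\end{theorem}

The proof, in Appendix~\ref{app:random}, starts from \eqref{eq:expand} as in \cite{VYS}, and then integrates over a single disc on the bisector of $\tw$ and $\tv$.

If $\bz$ is uniform on the unit sphere of $\reals^d$, $\be$ is a fixed unit vector and $0\le\epsilon<1$, then $\Pr_\bz[\be^\top\bz\ge\epsilon]\le e^{-d\epsilon^2/2}$ \cite[Lemma~2.2]{Ball}. Taking $\be=-\tv/\norm{\tv}$ and $\epsilon=1/\sqrt2$, a random direction violates the angle condition with probability at most $e^{-d/4}$. The two theorems therefore give the following strengthening of \cite[Corollary~5.5]{VYS}.

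\begin{corollary}
Suppose that Assumptions~\ref{ass:main} and~\ref{ass:spread} hold and that $-b_\bv/\norm{\tv}\le\frac{\alpha}{4}\sin\frac\pi8$. Let $b_{\bw_0}=0$, and let $\tw_0$ be uniform on the sphere of radius $M/c^2$. With probability at least $1-e^{-d/4}$ over $\bw_0$, the conclusion of Theorem~\ref{thm:main} holds with $\delta=\frac{M^2}{2c^2}$.
\end{corollary}

\section{Convergence for spherically symmetric distributions}\label{sec:symmetric}

The second convergence theorem of \cite{VYS} allows unbounded inputs, and replaces the condition on the initial loss by a condition on the initial distance. The same one-step estimate applies to it.

\begin{assumption}\label{ass:symmetric}
\;
\begin{enumerate}[leftmargin=*]
\item $\norm{\tv}=1$ and $b_\bv\ge0$.
\item The distribution of $\tx$ is spherically symmetric, and $L:=\max\{1,\E[x_1^2]\}$ is finite.
\item Assumption~\ref{ass:spread} holds with $\alpha\ge4.4$.
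\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:symmetric}
Suppose that Assumption~\ref{ass:symmetric} holds, $\norm{\bw_0-\bv}<1$ and $b_{\bw_0}\ge0$. Then gradient descent with any step size $\eta\le1/L$ satisfies, for all $t\ge0$,
\[
\norm{\bw_t-\bv}^2\le\left(1-\frac{\beta\eta}{16000}\right)^t\norm{\bw_0-\bv}^2~.
\]
\end{theorem}

The proof is in Appendix~\ref{app:symmetric}. Where \cite{VYS} follows $\norm{\tw_t}$ through several cases, we follow the correlation $\tw_t^\top\tv$. The bias cannot turn negative while this correlation is below $1/8$, and a reflection argument shows that once the correlation reaches $1/8$ it never drops below it. In both situations the learned neuron is active at $\tx=4\tv$, which provides the required overlap.

\begin{remark}[Comparison with Theorem~6.2 of \cite{VYS}]
That theorem assumes a finite fourth moment, which we call $m_4$, and $\alpha\ge2.5\sqrt2\max\{1,\tau^{-1/2}\}$, where $\tau=\E|x_1x_2|/\E[x_1^2]$. It gives the factor $1-\lambda\eta$ per step for $\eta<\lambda\min\{1,\tau\}$, where $\lambda=C\beta/(m_4\alpha^2)$ and $C$ is universal. Polar coordinates show that spherical symmetry forces $\tau=2/\pi$, so the condition on $\alpha$ reads $\alpha\ge2.5\sqrt\pi>4.4$. The proof in \cite{VYS} uses $m_4=\E\norm{\bx}^4$. Then $1\le L\le m_4$, and also $\beta\le1/(\pi\alpha^2)<1$, so Theorem~\ref{thm:symmetric} implies the result with $C=1/16000$.

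The printed assumption in \cite{VYS} has $\E\norm{\tx}^4$ instead. The implication is unchanged if this moment is at least $1$, but some lower bound on it is necessary. Indeed, for $d=2$, mix the uniform distributions on the centered discs of radii $5$ and $\epsilon$ with weights $\epsilon$ and $1-\epsilon$, and take $\alpha=5$, $\beta=\epsilon/(25\pi)$. Then $\beta/\E\norm{\tx}^4$ stays bounded away from zero as $\epsilon\to0$, whereas for $b_\bv=0$ and $\bw_0=\bv/2$ the factor in the first step is at least $1-2\eta\E[x_1^2]\ge1-52\epsilon\eta$.
\end{remark}

\section{Discussion}

The lack of smoothness at the origin turns out to be no obstacle to learning a neuron with bias. For a suitable constant step size, neither the loss nor the distance to the target ever increases, for any input distribution with finite second moments. The remaining assumptions serve only to quantify the progress.

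The proof that the loss does not increase uses nothing about the labels except that they are non-negative and square integrable. It therefore applies also to empirical losses and to non-realizable data with non-negative labels. It would be interesting to see whether this can shorten the agnostic analysis of \cite{ATV}.

\appendix
\section*{Appendices}

\section{Proofs from Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first lemma describes a gradient step from an arbitrary point.

\begin{lemma}\label{lem:step}
Suppose that $\E[(\bu^\top\bx)^2]\le L\norm{\bu}^2$ for all $\bu\in\reals^{d+1}$, and let $0<\eta\le1/L$. For every $\bw$, the point $\bw'=\bw-\eta\nabla F(\bw)$ satisfies
\[
\text{\emph{(a)}}\quad F(\bw')\le F(\bw)~,\qquad\qquad
\text{\emph{(b)}}\quad \norm{\bw'-\bv}^2\le\norm{\bw-\bv}^2-\eta\,Q(\bw)~.
\]
\end{lemma}

\begin{proof}
(a) For all $z,h\in\reals$,
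\[
\sigma(z+h)^2\le(\sigma(z)+h)^2\qquad\text{and}\qquad\sigma(z+h)\ge\sigma(z)+\sigma'(z)h~,
\]
the first because $z+h\le\sigma(z)+h$, and the second by convexity. Let $y\ge0$. Multiply the second inequality by $-2y$, add the first, and use $\sigma(z)=\sigma(z)\sigma'(z)$ to get
\[
(\sigma(z+h)-y)^2\le(\sigma(z)-y)^2+2(\sigma(z)-y)\sigma'(z)\,h+h^2~.
\]
Substituting $z=\bw^\top\bx$, $h=-\eta\nabla F(\bw)^\top\bx$, $y=\sigma(\bv^\top\bx)$ and taking expectations gives
\[
F(\bw')\le F(\bw)-\eta\left(1-\tfrac{L\eta}2\right)\norm{\nabla F(\bw)}^2\le F(\bw)~.
\]

(b) Let $\bu=\bw-\bv$. Since $\sigma$ is non-decreasing and $1$-Lipschitz, $g_\bw(\bx)$ lies between $0$ and $\bu^\top\bx$, and it equals $\bu^\top\bx$ on $A_\bw$. Hence $\inner{\nabla F(\bw),\bu}\ge\E[g_\bw^2]\ge Q(\bw)$. By Cauchy--Schwarz, $\norm{\nabla F(\bw)}^2=\max_{\norm{\be}=1}\left(\E[g_\bw\,\be^\top\bx]\right)^2\le L\,\E[g_\bw^2]$. Therefore
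\[
\norm{\bu-\eta\nabla F(\bw)}^2\le\norm{\bu}^2-\eta(2-L\eta)\,\E[g_\bw^2]\le\norm{\bu}^2-\eta\,Q(\bw)~.\qedhere
\]
\end{proof}

The second lemma says that an affine function of $\tx$ cannot be small throughout a set of noticeable probability.

\begin{lemma}\label{lem:slab}
Under Assumption~\ref{ass:main}, every measurable set $A$ and every $\bu\in\reals^{d+1}$ satisfy
\[
\E\left[\one(\bx\in A)(\bu^\top\bx)^2\right]\ge\frac{\Pr[A]^3}{72c^2c'^2}\,\norm{\bu}^2~.
\]
\end{lemma}

\begin{proof}
For any $\bx=(\tx,1)$ we can write $\bu=(\tu,-\tu^\top\tx)+(\zero,\bu^\top\bx)$, so
\begin{equation}\label{eq:split}
\norm{\bu}\le\norm{\bx}\,\norm{\tu}+|\bu^\top\bx|~.
\end{equation}
By homogeneity, assume $\norm{\bu}=1$. Let $\xi\ge0$ and $q=\Pr[|\bu^\top\bx|\le\xi]$. We claim that $q\le3cc'\xi$. If $q>0$, then some input has $\norm{\bx}\le c$ and $|\bu^\top\bx|\le\xi$, so $1\le c\norm{\tu}+\xi$ by \eqref{eq:split}. Item (2) of the assumption gives $q\norm{\tu}\le2c'\xi$ (trivially so if $\tu=\zero$). Thus $q\le cq\norm{\tu}+q\xi\le3cc'\xi$, as claimed.

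Now take $\xi=\Pr[A]/(6cc')$. The expectation in the lemma is at least $\xi^2(\Pr[A]-q)\ge\xi^2\Pr[A]/2$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:step} applies with $L=c^2$, and by part (a), $F(\bw_t)\le F(\zero)-\delta$ for all $t$. Outside $A_{\bw_t}$ one of the two neurons outputs $0$, so there $(\sigma(\bw_t^\top\bx)-\sigma(\bv^\top\bx))^2\ge\sigma(\bv^\top\bx)^2$. Consequently,
\[
\delta\le F(\zero)-F(\bw_t)\le\frac12\E\left[\one(\bx\in A_{\bw_t})\,\sigma(\bv^\top\bx)^2\right]\le\frac{c^2}2\Pr[A_{\bw_t}]~.
\]
In particular $\gamma_*=\frac{(2\delta/c^2)^3}{72c^2c'^2}<1$, and Lemma~\ref{lem:slab} gives $Q(\bw_t)\ge\gamma_*\norm{\bw_t-\bv}^2$. By Lemma~\ref{lem:step}(b), $\norm{\bw_{t+1}-\bv}^2\le(1-\gamma_*\eta)\norm{\bw_t-\bv}^2$ for all $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{app:random}

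By \eqref{eq:expand} and homogeneity, it is enough to show that $\E[\sigma(\bw^\top\bx)\sigma(\bv^\top\bx)]\ge M$ when $\norm{\bw}=1$. Let $s=\sin\frac\pi8$ and $r=\alpha s/4$. Assumption~\ref{ass:spread} and $\norm{\bx}\le c$ imply $1+r^2\le1+\alpha^2\le c^2$.

Fix a two-dimensional subspace containing $\tw$ and $\tv$, and let $\be$ be the unit vector bisecting the angle between them. Its inner product with each of $\tw$ and $\tv/\norm{\tv}$ is at least $\cos\frac{3\pi}8=s$. Let $D$ be the disc in this subspace with center $\frac{3\alpha}4\be$ and radius $r$. It lies within distance $\alpha$ of the origin, so $\tx$ projects into $D$ with probability at least $\beta\pi r^2$. Since $\frac{3\alpha}4s-r=2r$, on this event
\[
\bw^\top\bx\ge2r\qquad\text{and}\qquad\bv^\top\bx\ge2r\norm{\tv}+b_\bv\ge\frac rc~.
\]
To check the last inequality, note that if $b_\bv\ge0$ then $2r\norm{\tv}+b_\bv\ge\frac rc(\norm{\tv}+b_\bv)\ge\frac rc$. If $b_\bv<0$ then $|b_\bv|\le r\norm{\tv}$, so $1\le(1+r^2)\norm{\tv}^2\le c^2\norm{\tv}^2$ and $2r\norm{\tv}+b_\bv\ge r\norm{\tv}\ge\frac rc$. We conclude that
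\[
\E[\sigma(\bw^\top\bx)\sigma(\bv^\top\bx)]\ge\frac{2\pi\beta r^4}c=2\pi sM\ge M~,
\]
as required.\qed

\section{Proofs from Section~\ref{sec:symmetric}}\label{app:symmetric}

By spherical symmetry we may take $\tv=\be_1$, the first coordinate vector. Also $\E[(\bu^\top\bx)^2]=\norm{\tu}^2\E[x_1^2]+b_\bu^2\le L\norm{\bu}^2$, so Lemma~\ref{lem:step} applies. Write $a_\bw=\tw^\top\be_1$. The condition $\norm{\bw-\bv}<1$ is equivalent to
\begin{equation}\label{eq:ball}
\norm{\tw}^2+(b_\bw-b_\bv)^2<2a_\bw~.
\end{equation}
It implies $a_\bw>0$, and hence $\Pr[\bw^\top\bx=0]=0$, so we may take $\sigma'(0)=0$. Part (b) of the next lemma follows the computation in \cite[Proposition~F.1]{VYS}.

\begin{lemma}\label{lem:invariant}
Under Assumption~\ref{ass:symmetric}, let $\norm{\bw-\bv}<1$, $0<\eta\le1/L$ and $\bw'=\bw-\eta\nabla F(\bw)$. Then:
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=*]
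\item $a_{\bw'}\ge\min\{a_\bw,\frac12\}$.
\item If $a_\bw<\frac18$ and $b_\bw\ge0$, then $b_{\bw'}\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $\bx$ with $x_1>0$, let $\bx^-$ be obtained by negating $x_1$. Then $\bw^\top\bx-\bw^\top\bx^-=2a_\bw x_1>0$, and since $b_\bv\ge0$,
\[
\sigma(\bv^\top\bx)-\sigma(\bv^\top\bx^-)=x_1+b_\bv-\sigma(b_\bv-x_1)\ge x_1~.
\]
If $\bw$ is active at both points, it follows that $g_\bw(\bx)-g_\bw(\bx^-)\le(2a_\bw-1)x_1$. The same bound holds if it is active only at $\bx$, since then $g_\bw(\bx^-)=0$, $\bw^\top\bx\le2a_\bw x_1$ and $\sigma(\bv^\top\bx)\ge x_1$. If it is active at neither point, the difference is $0$. By symmetry,
\[
\E[g_\bw(\bx)x_1]=\E\left[\one(x_1>0)\,x_1\left(g_\bw(\bx)-g_\bw(\bx^-)\right)\right]\le\frac L2\,\sigma(2a_\bw-1)~.
\]
Hence $a_{\bw'}\ge a_\bw-\sigma(a_\bw-\frac12)=\min\{a_\bw,\frac12\}$.

(b) Let $m=\E[\sigma(x_1)]$. By \eqref{eq:ball} we have $\norm{\tw}<\frac12$, so $\E[\sigma(\bw^\top\bx)]\le b_\bw+\frac m2$. Let $S=\tw^\top\tx-a_\bw x_1$. If $x_1>0$ and $S\ge0$ then $\bw^\top\bx>0$, and $(x_1,S)$ has the same distribution as $(x_1,-S)$. Thus
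\[
\E\left[\sigma(\bv^\top\bx)\one(\bw^\top\bx>0)\right]\ge\E\left[\sigma(x_1)\one(S\ge0)\right]\ge\frac m2~.
\]
Subtracting gives $\E[g_\bw]\le b_\bw$, so $b_{\bw'}\ge(1-\eta)b_\bw\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symmetric}]
By Lemma~\ref{lem:step}(b), every iterate $\bw=\bw_t$ satisfies \eqref{eq:ball}. By Lemma~\ref{lem:invariant} and induction, it also satisfies $b_\bw\ge0$ or $a_\bw\ge\frac18$. It follows that $4a_\bw+b_\bw>0$. This is clear if $b_\bw\ge0$, and otherwise $b_\bw^2\le(b_\bw-b_\bv)^2<2a_\bw\le16a_\bw^2$.

In a two-dimensional subspace containing $\be_1$ and $\tw$, let $D$ be the disc of radius $\frac15$ around $\bz_0=4\be_1+\frac{\tw}{5\norm{\tw}}$. Every $\bz\in D$ satisfies $\norm{\bz-4\be_1}\le\frac25$ and $\tw^\top\bz\ge4a_\bw$. Hence $D$ lies within distance $\alpha$ of the origin, and $\bx\in A_\bw$ whenever $\tx$ projects into $D$. Let $\bu=\bw-\bv$ and $\bx_0=(\bz_0,1)$. Since $\tu$ lies in the chosen subspace,
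\[
Q(\bw)\ge\beta\int_D(\tu^\top\bz+b_\bu)^2\,d\bz=\frac{\pi\beta}{25}\left((\bu^\top\bx_0)^2+\frac{\norm{\tu}^2}{100}\right)~.
\]
We have $\norm{\bx_0}^2\le4.2^2+1<19$. By \eqref{eq:split}, which involves no assumption on the distribution, and by Cauchy--Schwarz, the expression in parentheses is at least $\norm{\bu}^2/1901$. Therefore $Q(\bw)\ge\frac{\beta}{16000}\norm{\bw-\bv}^2$, and Lemma~\ref{lem:step}(b) completes the proof.
\end{proof}

\end{document}
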